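# MIXED ZERO-ONE LINEAR PROGRAMS UNDER OBJECTIVE UNCERTAINTY: A SQUARE-ROOT BARRIER FOR COMPLETELY POSITIVE LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a bounded mixed 0-1 maximization problem in $n$ variables whose objective coefficients are nonnegative and have known first and second moments. Natarajan, Teo and Zheng represented the tight upper bound on its expected optimal value as a completely positive program. We determine how well the tight lower bound can be approximated by such means, for moments that are strictly feasible with a given margin. A completely positive program, built and solved in polynomial time with an NP oracle, approximates it within a factor $2\sqrt n$. Our main result is that a factor $n^{1/2-\epsilon}$ is $\mathsf\Sigma_2^p$-hard for every fixed $\epsilon>0$. Unless the polynomial hierarchy collapses, the exponent $1/2$ is therefore optimal even if NP-hard problems are solved for free. The same construction gives $\mathsf\Sigma_2^p$-hardness for sharp bounds on persistency, and for upper bounds on the expectation of any Lipschitz function of the optimal value that is not nondecreasing.

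**KEYWORDS.** Mixed 0-1 linear program; Moments; Completely positive program; Polynomial hierarchy

## 1. Introduction

A basic question in optimization under uncertainty is what a few moments of the data imply about the expected optimal value. Let

$$
Z(\mathbf c)=\max_{\mathbf x\in\mathcal X}\mathbf c^T\mathbf x,\qquad 
\mathcal X=\{\mathbf x\in\mathbb R^n_+ \mid A\mathbf x=\mathbf b,\ x_j\in\{0,1\}\ \forall j\in\mathcal B\}.
$$

Write $\tilde{\mathbf c}\sim(\boldsymbol\mu,\Sigma)^+$ if $\tilde{\mathbf c}$ is nonnegative with mean $\boldsymbol\mu$ and second moment matrix $\Sigma$. The expected optimal value then lies between

$$
Z_L=\inf_{\tilde{\mathbf c}\sim(\boldsymbol\mu,\Sigma)^+}\mathbf E[Z(\tilde{\mathbf c})]
\qquad\text{and}\qquad
Z_U=\sup_{\tilde{\mathbf c}\sim(\boldsymbol\mu,\Sigma)^+}\mathbf E[Z(\tilde{\mathbf c})].
$$

Natarajan, Teo and Zheng [15] expressed $Z_U$ as a completely positive program of order $2n+1$. They extended the representation to nondecreasing convex piecewise linear functions of $Z$. They also used it to estimate the *persistency* of a binary variable, the probability that it equals one at the optimum.

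When the objective is a profit, however, the guarantee that a decision maker needs is $Z_L$. Without the nonnegativity requirement, $Z_L$ is Jensen's bound $Z(\boldsymbol\mu)$ [3, 15]. With it, Jensen's bound can be too small by a factor $n$. For example, let $\mathcal X$ be the unit simplex and take the moments of a uniformly chosen standard basis vector. Then $\mathbf E[(\sum_j\tilde c_j-1)^2]=0$ and $\mathbf E[\tilde c_j\tilde c_l]=0$ for $j\ne l$. Hence $Z_L=1$, while $Z(\boldsymbol\mu)=1/n$.

We ask how much of this gap completely positive programming can close. An NP-hardness result would not answer the question, since completely positive programs are themselves NP-hard. We therefore allow an NP oracle. For bounded rational programs and moments that are strictly feasible with a given margin, we prove the following.

- A completely positive program approximates $Z_L$ within $2\sqrt n$ (Theorem 3.2).
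- Approximating $Z_L$ within $n^{1/2-\epsilon}$ is $\mathsf\Sigma_2^p$-hard (Theorem 4.5). This holds for pure 0-1 programs with nearly uncorrelated coefficients, even if all moments up to a fixed order are prescribed.
- For every Lipschitz function $\phi$ that is not nondecreasing on $\mathbb R_+$, computing $\sup\mathbf E[\phi(Z(\tilde{\mathbf c}))]$ is $\mathsf\Sigma_2^p$-hard (Corollary 5.1). This accounts for the monotonicity condition in [15].

**Structure of the paper.** Earlier work is discussed in §2. The approximation is developed in §3 and the matching hardness result in §4. In §5 we treat functions of the optimal value, persistency and minimization problems. Open questions are in §6.

**Notations and Definitions.** The cone $\mathcal{CP}$ of completely positive matrices is generated by the matrices $\mathbf v\mathbf v^T$ with $\mathbf v\ge\mathbf 0$. Its dual under the trace inner product $\bullet$ is the cone $\mathcal{CO}$ of copositive matrices. For a vector or matrix, $\|\cdot\|_1$ is the sum of the absolute values of the entries. The *moment matrix* of a measure on $\mathbb R^n_+$ is the integral of $\binom1{\mathbf c}\binom1{\mathbf c}^T$. We write

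$$
M=\begin{pmatrix}1&\boldsymbol\mu^T\\ \boldsymbol\mu&\Sigma\end{pmatrix},
$$

and call a distribution on $\mathbb R^n_+$ *feasible* if its moment matrix is $M$. To approximate a number $z$ within $\alpha$ is to find $\ell$ with $\ell\le z\le\alpha\ell$.

## 2. Literature Review

### 2.1. Moment Bounds and Their Complexity.

The representation in [15] builds on Burer's theorem for mixed binary quadratic programs [5]. Natarajan and Teo [14] related second moment upper bounds to a quadratic lifting of $\mathcal X$. Xu and Burer [22] treated Wasserstein ambiguity, and Unluturk, Padmanabhan and Natarajan [20] treated maxima of random quadratics. NP-hardness is known for many moment problems [3, 4, 11, 20], and is compatible with an exact completely positive representation.

Hardness at higher levels of the polynomial hierarchy is known in robust and bilevel optimization [8, 17]. Umans [19] proved polynomial-factor $\mathsf\Sigma_2^p$-hardness for logic minimization. We know of no earlier result at this level for second moment bounds on the orthant, and of no general guarantee for $Z_L$ better than order $n$.

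### 2.2. Completely Positive Programs and NP Oracles.

An *oracle algorithm* is a deterministic polynomial-time algorithm with access to an NP oracle. If one solves a $\mathsf\Sigma_2^p$-hard problem, the polynomial hierarchy collapses to $\mathsf P^{\mathsf{NP}}$.

A rational matrix $B\notin\mathcal{CO}$ has a witness $\mathbf v\ge\mathbf 0$ of polynomial length with $\mathbf v^TB\mathbf v<0$ [13]. By the ellipsoid method [7], an oracle algorithm can thus solve explicitly bounded copositive and completely positive programs in the usual weak sense, to polynomially many digits. Our hardness results apply to any polynomial-time method that solves such programs adaptively. They do not address formulations so ill-conditioned that this accuracy fails to determine their value.

### 2.3. Sources of the Techniques.

Approximating a monotone function through an axis-parallel John ellipsoid is an idea of Goemans et al. [6]. Balcan et al. [2] and Badanidiyuru et al. [1] applied it to maxima of linear set functions, and showed that a factor of about $\sqrt n$ is optimal for learning and sketching. Proposition 3.1 adapts that approximation, using an update in the style of Khachiyan [12].

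The lower bound in [2] is information-theoretic and uses sets with small pairwise intersections. We use the explicit sets of Nisan and Wigderson [16]. Our task is to make second moments confine a distribution to these sets without revealing which of them it uses. For this we combine quadratic identities of the kind used by Burer [5] with additive secret sharing, as in the private circuits of Ishai, Sahai and Wagner [9].

## 3. A Completely Positive Model for the Lower Bound

### 3.1. Assumptions.

All data are rational, and the following hold throughout §§3–5.

**(A1)** The input includes a number $\eta>0$ such that $B\bullet M\ge\eta\|B\|_1$ for all $B\in\mathcal{CO}$.

**(A2)** The set $\mathcal X$ is nonempty and bounded.

By duality, (A1) says that $M$ stays in $\mathcal{CP}$ under symmetric perturbations of at most $\eta$ in each entry. The moment matrices of finitely supported measures form a convex cone with closure $\mathcal{CP}$. This cone contains the interior of $\mathcal{CP}$, so a feasible distribution exists.

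Let $\bar x_j=\max_{\mathbf x\in\mathcal X}x_j$. From $Z(\mathbf c)\le\sum_jc_j\bar x_j$ and $\mu_j\bar x_j\le Z(\boldsymbol\mu)$ we get

$$
Z(\boldsymbol\mu)\le Z_L\le Z_U\le nZ(\boldsymbol\mu).
$$

The first inequality is tight for uncorrelated coefficients. Indeed, (A1) gives $\mu_j>0$, so we may use independent two-point variables whose upper values have probability tending to zero. Then $\mathbf E\|\tilde{\mathbf c}-\boldsymbol\mu\|_1\to0$.

### 3.2. Formulation.

We exclude the trivial case $\mathcal X=\{\mathbf 0\}$ and first replace $Z$ by a weighted Euclidean norm.

**Proposition 3.1.** *An oracle algorithm finds $\mathbf w\ge\mathbf 0$, depending only on $\mathcal X$, such that $h(\mathbf c)=(\sum_jw_jc_j^2)^{1/2}$ satisfies*

$$
h(\mathbf c)\le Z(\mathbf c)\le\sqrt{2n}\,h(\mathbf c)\qquad\forall\mathbf c\ge\mathbf 0 .
$$

*Proof.* Compute each $\bar x_j$. Coordinates with $\bar x_j=0$ receive weight zero and are ignored, which only decreases $n$. Rescale the others so that $\bar x_j=1$.

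Let $D$ consist of the nonnegative vectors dominated by a convex combination of the vectors $(x_1^2,\dots,x_n^2)$, $\mathbf x\in\mathcal X$. For $\mathbf w\in D$ and $\mathbf c\ge\mathbf 0$,

$$
h(\mathbf c)^2\le\max_{\mathbf x\in\mathcal X}\sum_jx_j^2c_j^2\le Z(\mathbf c)^2 .
$$

Start from $\mathbf w=(1/n,\dots,1/n)\in D$. If $\sum_jx_j^2/w_j\le2n$ on $\mathcal X$, the Cauchy–Schwarz inequality gives the upper bound and we stop.

Otherwise, by convexity, the condition fails at a vertex of a polytope obtained by fixing the binary variables. The oracle therefore finds a violating $\mathbf x$ of polynomial length. Put $w_j'=(1-\lambda)w_j+\lambda x_j^2$ with $\lambda=1/(6n)$. Then $\mathbf w'\in D$ and

$$
\ln\prod_j\frac{w_j'}{w_j}\ \ge\ \ln\left[(1-\lambda)^{n-1}(1-\lambda+2n\lambda)\right]\ \ge\ n\lambda-3n^2\lambda^2=\frac1{12}.
$$

The weights are at most one and their product is at least $n^{-n}$, so each is at least $n^{-n}$. Rounding them down to multiples of $n^{-n}/(48n)$ keeps the vector in $D$ and lowers the logarithm of the product by at most $1/24$. Thus all numbers have polynomial length, and there are at most $24n\ln n$ updates. $\square$

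Let $\sigma=\sum_jw_j\Sigma_{jj}$, so that $\sigma\ge h(\boldsymbol\mu)^2>0$. Let $\tau_0$ be the largest power of two not exceeding $h(\boldsymbol\mu)/20$, and $\tau_1$ the smallest that is at least $20\sigma/h(\boldsymbol\mu)$. The set $\mathcal T$ of powers of two from $\tau_0$ to $\tau_1$ has polynomial size. Define

$$
G_\tau=\operatorname{Diag}\left(\frac\tau2,\frac{w_1}{2\tau},\dots,\frac{w_n}{2\tau}\right),
$$

and consider the completely positive program

$$
\text{(CL)}\qquad
V=\min\ \sum_{\tau\in\mathcal T}G_\tau\bullet M_\tau
\quad\text{s.t.}\quad\sum_{\tau\in\mathcal T}M_\tau=M,\qquad M_\tau\in\mathcal{CP}\quad\forall\tau\in\mathcal T .
$$

### 3.3. Approximation Guarantee.

**Theorem 3.2.** *Under (A1) and (A2),*

$$
\tfrac56V\le Z_L\le\sqrt{2n}\,V .
$$

*Furthermore, an oracle algorithm approximates $Z_L$ within $2\sqrt n$.*

*Proof.* **Step 1: From distributions to matrices.** Let

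$$
\hat h(\mathbf c)=\min_{\tau\in\mathcal T}\left(\frac\tau2+\frac{h(\mathbf c)^2}{2\tau}\right).
$$

If $\tau_0\le h\le\tau_1$, some $\tau$ is within a factor $\sqrt2$ of $h$, and $\hat h\le1.1h$. If $h<\tau_0$ then $\hat h\le\tau_0$, and if $h>\tau_1$ then $\hat h\le h^2/\tau_1$. Hence

$$
h\le\hat h\le1.1h+\tau_0+h^2/\tau_1 .
$$

A feasible distribution has $\mathbf E[h]\ge h(\boldsymbol\mu)$ and $\mathbf E[h^2]=\sigma$, so $\mathbf E[\hat h]\le1.2\,\mathbf E[h]\le1.2\,\mathbf E[Z]$. Split the distribution according to the minimizing $\tau$. The moment matrices of the parts are feasible in (CL) with value $\mathbf E[\hat h]$. Thus $V\le1.2Z_L$.

**Step 2: From matrices to distributions.** Let $(M_\tau)$ be optimal and fix $\delta\in(0,1)$. Approximate each $M_\tau$ by the moment matrix $M_\tau'$ of a finitely supported measure $\nu_\tau$. For a fine enough approximation,

$$
R=M-(1-\delta)\sum_\tau M'_\tau
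$$

is close to $\delta M$ and is interior to $\mathcal{CP}$. It is then the moment matrix of a measure $\nu$. The distribution $(1-\delta)\sum_\tau\nu_\tau+\nu$ is feasible, and under it

$$
\mathbf E[h]\le(1-\delta)\sum_\tau G_\tau\bullet M'_\tau+G_{\tau_0}\bullet R .
$$

Letting $M'_\tau\to M_\tau$ and then $\delta\to0$ gives $\inf\mathbf E[h]\le V$. Hence $Z_L\le\sqrt{2n}\,V$ and $V\ge h(\boldsymbol\mu)$.

**Step 3: Computing the value.** The dual of (CL) maximizes $Q\bullet M$ subject to $G_\tau-Q\in\mathcal{CO}$ for all $\tau$. The unit Frobenius ball around $-I$ is feasible, so there is no duality gap. The matrix $Q=0$ is feasible. By (A1), every feasible $Q$ with $Q\bullet M\ge0$ satisfies

$$
\|G_{\tau_0}-Q\|_1\le G_{\tau_0}\bullet M/\eta .
$$

We may therefore restrict the dual to a ball whose radius has polynomial length.

Separation is a copositivity test. The ellipsoid method [7] thus gives an oracle algorithm that finds $V'$ with $|V'-V|\le\tau_0\le V/20$. Then $\ell=V'/1.26$ satisfies $\ell\le Z_L\le2\sqrt n\,\ell$. $\square$

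## 4. Tightness of the Exponent

### 4.1. Construction.

There are Boolean circuits $U_m(e,y,z)$, with $e,y,z\in\{0,1\}^m$ and constructible in time polynomial in $m$, for which deciding

$$
\exists y\ \forall z:\quad U_m(e,y,z)=0
\tag{4.1}
$$

on input $e$ is $\mathsf\Sigma_2^p$-complete [18]. Here $e$ describes a formula and $U_m$ evaluates it. Call $e$ *positive* if (4.1) holds and *negative* otherwise. In the reduction, the distribution chooses $y$ and the 0-1 program chooses $z$.

Fix $\epsilon\in(0,1/2)$ and an integer $r\ge2$, the number of moment orders to be matched. Fix an integer $K\ge2/\epsilon$ such that $U_m$ has $O(m^K)$ gates. Let $d=r+2m$, and let $p$ be the least prime exceeding $m^K$. We assume that $m$ is large and identify $\mathbb F_p$ with $\{0,\dots,p-1\}$.

All polynomials over $\mathbb F_p$ below have degree less than $d$. The lowest $r$ coefficients form the *mask*, the next $m$ the *message*, and the last $m$ the *label*. A polynomial is *accepted* if $U_m(\text{label},\text{message},z)=1$ for some $z$, where nonzero field elements are read as 1.

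If $e$ is negative, every polynomial with label $e$ is accepted. If $e$ is positive, there is a message $y$ such that no polynomial with label $e$ and message $y$ is accepted.

**An integer system.** For $0\le i\le r$, $0\le l<d$ and $t\in\mathbb F_p$, introduce unknowns

$$
s_{il},\,u_{it},\,g_t\in\{0,\dots,p-1\},\qquad \kappa_{it},\,\kappa_t\in\{0,\dots,dp-1\}.
$$

Let $s_i$ be the polynomial with coefficients $s_{il}$, called the $i$th *share*. Impose the following linear equations over the integers:

$$
\begin{aligned}
&\sum_l(t^l\bmod p)\,s_{il}=u_{it}+p\kappa_{it}&&\forall i,t,\\
&\sum_iu_{it}=g_t+p\kappa_t&&\forall t,\\
&s_0\text{ has label }e,\quad s_1,\dots,s_r\text{ have label }0 .
\end{aligned}
\tag{4.2}
$$

Every choice of shares with these labels extends uniquely to a solution. In it, $u_{it}=s_i(t)$ and $g_t=f(t)$, where $f=s_0+\dots+s_r$ has label $e$.

Give each unknown a *block* of coordinates. The block has one coordinate for each pair consisting of a value in the range of the unknown and a *tag* in $\{1,\dots,d\}$. The tags serve only to reduce correlations. Altogether the blocks have $\Theta(d^2p^2)$ coordinates.

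**The 0-1 program.** Fix an integer $a$ with $d\le a\le p-1$. Consider a circuit whose inputs are a polynomial $f'$, a string $z$ and one further bit. The coefficients of $f'$ are given in binary and reduced modulo $p$. The outputs are as follows.

- A flag $x_\star$ is 0 if both the further bit and $U_m(\text{label of }f',\text{message of }f',z)$ equal 1. Otherwise $x_\star=1$.
- If $x_\star=0$, a coordinate in the block of $g_t$ is 1 exactly when its value is $f'(t)$.
- If $x_\star=1$, a coordinate in the block of $g_t$ is 1 exactly when $t<a$.
- The coordinates of all other blocks are 0.

Evaluating $f'$ at all points takes $O(pd\log^2p)$ gates, and producing the block outputs takes $O(p^2\log p+d^2p^2)$. So $O(d^2p^2)$ NAND gates suffice.

Use a binary variable for each input and gate. A gate with inputs $x',x''$ and output $x$ is expressed by $x'+x''+2x-x'''=2$, with a new binary variable $x'''$. Give every variable a complement, so that the linear constraints imply the unit upper bounds required in [15]. The result is a pure 0-1 program with

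$$
dp^2\le n=O(d^2p^2)
$$

variables. It does not depend on $e$. Since $\mathcal X\subseteq\{0,1\}^n$,

$$
|Z(\mathbf c)-Z(\mathbf c')|\le\|\mathbf c-\mathbf c'\|_1 .
\tag{4.3}
$$

**The moments.** Let $\mathcal V_e\subseteq\{0,1\}^n$ consist of the vectors that vanish outside the blocks, have exactly one 1 in each block, and select values that solve (4.2). Write $f_{\mathbf v}$ for the sum of the shares selected by $\mathbf v$.

Let $\tilde{\mathbf v}$ be uniform on $\mathcal V_e$. Equivalently, the free coefficients of the shares and all tags are independent and uniform. For a rational $\delta\in(0,1/4]$, put

$$
\tilde{\mathbf c}=\tilde{\mathbf v}+\theta\tilde{\boldsymbol\xi},\qquad\theta=\frac{\delta^2}{2000\,n^{11}},
$$

where $\tilde{\boldsymbol\xi}$ is uniform on $\{0,1,2\}^n$ and independent of $\tilde{\mathbf v}$. Let $\mathbf P$ be the law of $\tilde{\mathbf c}$, and let $(\boldsymbol\mu,\Sigma)$ be its moments. For $y\in\mathbb F_p^m$, let $\mathbf P_y$ be the law of $\tilde{\mathbf c}$ given that $f_{\tilde{\mathbf v}}$ has message $y$.

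### 4.2. Properties of the Construction.

We first evaluate the program on $\mathcal V_e$.

**Proposition 4.1.** *Let $\mathbf v\in\mathcal V_e$.*

*(i) If $f_{\mathbf v}$ is accepted, then $Z(\mathbf v)=p$, and solutions with $x_\star=1$ have value at most $p-1$.*

*(ii) Otherwise $Z(\mathbf v)=a$, and solutions with $x_\star=0$ have value at most $a-1$.*

*Proof.* Solutions with $x_\star=1$ exist, and all have value $a$. A solution with input $f'$ and $x_\star=0$ exists exactly when $f'$ is accepted. Its value is the number of points where $f'$ agrees with $f_{\mathbf v}$. This is $p$ if $f'=f_{\mathbf v}$ and at most $d-1$ otherwise. $\square$

Next, the moments leave the message free.

**Proposition 4.2.** *For every $y$, the distributions $\mathbf P_y$ and $\mathbf P$ have the same moments of order at most $r$.*

*Proof.* A monomial of degree at most $r$ involves at most $r$ blocks, and the tags and noise are independent of the shares. It suffices to show that the joint law of any $r$ unknowns is the same given message $y$ as given message $y'$.

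The unknowns $s_{il},u_{it},\kappa_{it}$ depend only on the share $s_i$. There are $r+1$ shares, so some share $s_{i^*}$ is used by none of the selected unknowns of this kind. The unknowns $g_t,\kappa_t$ depend only on $s_0(t),\dots,s_r(t)$. The selected unknowns of this second kind involve a set $T$ of at most $r$ points.

Take a polynomial with label 0 and message $y'-y$, and choose its mask by interpolation so that it vanishes on $T$. Adding it to $s_{i^*}$ is a bijection from the share tuples whose sum has message $y$ to those whose sum has message $y'$. This bijection preserves all the selected unknowns. $\square$

At the same time, the first two moments keep every nonnegative distribution close to $\mathcal V_e$. Let $\Delta(\mathbf c)=\min_{\mathbf v\in\mathcal V_e}\|\mathbf c-\mathbf v\|_1$.

**Proposition 4.3.** *Every $\tilde{\mathbf c}\sim(\boldsymbol\mu,\Sigma)^+$ satisfies $\mathbf E[\Delta(\tilde{\mathbf c})^2]\le\delta^2$.*

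*Proof.* In (4.2), replace each unknown by the sum of the $c_j$ in its block, weighted by their values. This gives at most $n$ equations $R_k(\mathbf c)=0$ with integer coefficients of absolute value at most $dp^2\le n$. Let $S_b$ be the sum of the entries in block $b$, and define

$$
\Pi(\mathbf c)=\sum_b\Big[(S_b-1)^2+S_b^2-\sum_{j\in b}c_j^2\Big]+\sum_kR_k(\mathbf c)^2+\sum_{j\text{ in no block}}c_j^2 .
$$

Note that $S_b^2-\sum_{j\in b}c_j^2\ge0$ on $\mathbb R^n_+$. We claim that

$$
\Delta(\mathbf c)\le9n^3\sqrt{\Pi(\mathbf c)}\qquad\forall\mathbf c\ge\mathbf 0 .
\tag{4.4}
$$

Put $\rho=\sqrt{\Pi(\mathbf c)}$. If $\rho\ge1/(4n^2)$, then $\|\mathbf c\|_1\le n(1+\rho)$ gives $\Delta(\mathbf c)\le n(2+\rho)\le9n^3\rho$.

Suppose $\rho<1/(4n^2)$, and let $c_j$ be a largest entry of block $b$. Then $S_b\ge1/2$ and

$$
S_b(S_b-c_j)\le S_b^2-\sum_{l\in b}c_l^2\le\rho^2 .
$$

So $S_b-c_j\le\rho$, and the block is within $3\rho$ of the $j$th basis vector. Round every block in this way and set the remaining entries to zero. The resulting $\mathbf v$ has $\|\mathbf c-\mathbf v\|_1\le3n\rho$. Each $R_k(\mathbf v)$ is an integer of absolute value at most $\rho+3n^2\rho<1$, and hence is zero. Thus $\mathbf v\in\mathcal V_e$, which proves (4.4).

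On the support of $\mathbf P$ we have

$$
|S_b-1|\le2\theta n,\qquad S_b^2-\sum_{j\in b}c_j^2\le8\theta n,\qquad|R_k|\le2\theta n^2,
$$

and entries outside the blocks are at most $2\theta$. Hence $\Pi\le20\theta n^5$ there. As $\Pi$ is quadratic, its expectation is the same under all feasible distributions. By (4.4), $\mathbf E[\Delta^2]\le1620\,\theta n^{11}\le\delta^2$. $\square$

Finally, the moment data are easy to compute and strictly feasible.

**Proposition 4.4.** *(i) The moments of $\mathbf P$ of order at most $r$ are computable in time polynomial in $m$ and the length of $\delta$.*

*(ii) Assumption (A1) holds with $\eta=\theta^2/(135n^2)$.*

*(iii) Distinct coefficients have correlation at most $1/(d-1)$ in absolute value.*

*Proof.* (i) Any $r$ unknowns are determined by at most $r(r+1)$ integer linear forms in the $s_{il}$, each with values in $[0,dp^2]$. Their joint law is obtained by adding the independent $s_{il}$ one at a time, in a table of polynomial size. The tags and noise contribute explicit factors.

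(ii) Let $B\in\mathcal{CO}$ and $\psi(\mathbf c)=\binom1{\mathbf c}^TB\binom1{\mathbf c}$. The absolute values of the coefficients of $\psi$ sum to $\|B\|_1$. Condition on $\tilde{\mathbf v}=\mathbf v$. The variables $\zeta_j=(c_j-v_j-\theta)/\theta$ are then independent and uniform on $\{-1,0,1\}$. The functions

$$
1,\qquad\zeta_j,\qquad\zeta_j\zeta_l\ \ (j<l),\qquad\zeta_j^2-\tfrac23
$$

form an orthogonal basis of the quadratic polynomials. On the grid, each has absolute value at most 1 and mean square at least $2/9$. Since $\psi\ge0$ there, its coefficients in this basis are at most $\frac92\mathbf E[\psi\mid\mathbf v]$ in absolute value.

There are at most $3n^2$ basis functions. As a polynomial in $\mathbf c$, each has coefficients whose absolute values sum to at most $10/\theta^2$. Hence $\|B\|_1\le135n^2\theta^{-2}\,\mathbf E[\psi\mid\mathbf v]$. Averaging over $\mathbf v$ proves (ii).

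(iii) The noise increases the variances and leaves the other covariances unchanged. Coordinates outside the blocks are independent of all others. For a block coordinate, let $\pi_j=\mathbf E[\tilde v_j]\le1/d$. Its variance is at least $\pi_j(1-1/d)$.

Within a block, the covariance has absolute value $\pi_j\pi_l\le\sqrt{\pi_j\pi_l}/d$. Across blocks, the tags are independent, so the covariance is $d^{-2}$ times that of two indicators with means $d\pi_j$ and $d\pi_l$. By Cauchy–Schwarz, its absolute value is again at most $\sqrt{\pi_j\pi_l}/d$. Dividing by the standard deviations proves (iii). $\square$

### 4.3. Hardness.

These four propositions yield the main result.

**Theorem 4.5.** *For every $\epsilon\in(0,1/2)$ there is $\gamma>0$ such that approximating $Z_L$ within $n^{1/2-\epsilon}$ is $\mathsf\Sigma_2^p$-hard, even when*

*(i) the feasible region belongs to one fixed sequence of pure 0-1 programs;*

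*(ii) Assumption (A1) holds with $\eta=\Omega(n^{-24})$;*

*(iii) distinct coefficients have correlation at most $n^{-\gamma}$ in absolute value.*

*The same holds if all moments up to any fixed order $r\ge2$ are prescribed.*

*Consequently, unless the polynomial hierarchy collapses, no oracle algorithm attains this factor. This remains so if the algorithm receives polynomially many bits of advice depending arbitrarily on the feasible region.*

*Proof.* Use the construction with $a=d$ and $\delta=1/4$. It runs in polynomial time and produces one feasible region for each $m$. For large $m$ we have $n\le m^{2K+3}$ and $d-1\ge m$. Proposition 4.4 therefore gives (ii), and gives (iii) with $\gamma=1/(2K+3)$.

**Step 1: Positive inputs.** Choose a message $y$ such that no polynomial with label $e$ and message $y$ is accepted. By Proposition 4.2, $\mathbf P_y$ has the prescribed moments up to order $r$. Under $\mathbf P_y$ we have $Z(\tilde{\mathbf v})=a$ and $\|\tilde{\mathbf c}-\tilde{\mathbf v}\|_1\le2\theta n\le\delta$. By (4.3),

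$$
|Z(\tilde{\mathbf c})-a|\le\delta\quad\text{almost surely under }\mathbf P_y .
\tag{4.5}
$$

Thus $Z_L\le d+1/4$.

**Step 2: Negative inputs.** Now $Z(\mathbf v)=p$ for every $\mathbf v\in\mathcal V_e$. By (4.3) and Proposition 4.3,

$$
\mathbf E|Z(\tilde{\mathbf c})-p|\le\delta\quad\text{for every }\tilde{\mathbf c}\sim(\boldsymbol\mu,\Sigma)^+ .
\tag{4.6}
$$

Thus $Z_L\ge p-1/4$. Prescribing further moments can only increase the infimum.

**Step 3: Comparing the values.** Since $\sqrt n=O(dp)$, the ratio of the two bounds is at least

$$
\frac p{2d}=\Omega\left(\frac{\sqrt n}{d^2}\right).
$$

We have $d^2=O(m^2)$ and $n^\epsilon\ge p^{2\epsilon}\ge m^4$. The ratio therefore exceeds $n^{1/2-\epsilon}$ for large $m$, and an approximation within that factor decides (4.1).

Advice that depends on the feasible region depends only on $m$. An oracle algorithm with such advice would give $\mathsf\Sigma_2^p\subseteq\mathsf P^{\mathsf{NP}}/\mathrm{poly}$. By the Karp–Lipton theorem [10], applied relative to an NP-complete oracle, this inclusion collapses the hierarchy to its third level. $\square$

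**Remark.** For exactly uncorrelated coefficients, $Z_L=Z(\boldsymbol\mu)$ is found by solving one deterministic problem. Correlations of size $n^{-\gamma}$ already produce the hardness above.

## 5. Extensions

Statements (4.5) and (4.6) hold for every admissible $a$ and $\delta$. Varying these parameters limits three other extensions of the model in [15]. All instances below satisfy (A1) and (A2).

### 5.1. Functions of $Z(\tilde{\mathbf c})$ That Are Not Nondecreasing.

**Corollary 5.1.** *Let $\phi:\mathbb R_+\to\mathbb R$ be Lipschitz and not nondecreasing. There is $\omega>0$ such that computing*

$$
\sup_{\tilde{\mathbf c}\sim(\boldsymbol\mu,\Sigma)^+}\mathbf E[\phi(Z(\tilde{\mathbf c}))]
$$

*to additive error $\omega$ is $\mathsf\Sigma_2^p$-hard.*

*Proof.* By continuity, there are rationals $0<\alpha<\beta$ with $\phi(\alpha)>\phi(\beta)$. Take $\delta=1/4$ and $a=\lceil\alpha p/\beta\rceil$, which lies in $[d,p-1]$ for large $m$. Multiply the objective coefficients by $\beta/p\le1$. Assumption (A1) then holds with margin $\eta\beta^2/p^2$.

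If $e$ is positive, (4.5) shows that the supremum is at least $\phi(\alpha)-O(1/p)$. If $e$ is negative, (4.6) shows that it is at most $\phi(\beta)+O(1/p)$. Take $\omega=(\phi(\alpha)-\phi(\beta))/3$. $\square$

This divides the convex piecewise linear functions on $\mathbb R_+$ into two classes. The nondecreasing ones have the completely positive representation of [15, §4.4]. Every other one gives a $\mathsf\Sigma_2^p$-hard bound. Examples are the shortfall $\max(1-Z,0)$ and the deviation $|Z-1|$.

### 5.2. Sharp Bounds on Persistency.

The persistency computed in [15] belongs to one extremal distribution. Bounds valid for all feasible distributions, like the Chebyshev bounds of Vandenberghe, Boyd and Comanor [21], would be more informative.

**Corollary 5.2.** *Fix $\omega\in(0,1)$. For a specified variable of a 0-1 program, it is $\mathsf\Sigma_2^p$-hard to distinguish the following cases, however ties are broken:*

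*(i) its persistency is 1 under some feasible distribution;*

*(ii) its persistency is at most $\omega$ under every feasible distribution.*

*Proof.* Take the variable $x_\star$, with $a=d$ and $4\delta^2\le\omega$. If $\|\mathbf c-\mathbf v\|_1<1/2$ for some $\mathbf v\in\mathcal V_e$, the value of each solution changes by less than $1/2$ between $\mathbf v$ and $\mathbf c$. By Proposition 4.1, every optimum at $\mathbf c$ then has $x_\star=0$ if $f_{\mathbf v}$ is accepted, and $x_\star=1$ otherwise.

For positive $e$, the distribution $\mathbf P_y$ in (4.5) gives (i). For negative $e$, an optimum with $x_\star=1$ requires $\Delta(\tilde{\mathbf c})\ge1/2$. By Proposition 4.3 and Markov's inequality, this has probability at most $4\delta^2$. $\square$

Passing to the complement of $x_\star$ gives the same hardness for lower bounds on persistency.

### 5.3. Minimization Problems.

For a minimization problem, [15] gives the least possible expected cost. The greatest possible expected cost is even harder to approximate than $Z_L$.

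**Corollary 5.3.** *For every fixed positive integer $k$, it is $\mathsf\Sigma_2^p$-hard to approximate*

$$
\sup_{\tilde{\mathbf c}\sim(\boldsymbol\mu,\Sigma)^+}\mathbf E\Big[\min_{\mathbf x\in\mathcal X}\tilde{\mathbf c}^T\mathbf x\Big]
$$

*within $2^{n^k}$. Here the margin $\eta$ has polynomial length but may be exponentially small.*

*Proof.* Change the outputs in the block of each $g_t$. A coordinate is now 0 if $x_\star=0$ and its value is $f'(t)$, and is 1 otherwise. At $\mathbf v\in\mathcal V_e$, the minimum cost is 0 if $f_{\mathbf v}$ is accepted, and at least $p-d+1\ge2$ otherwise. The minimum cost also satisfies (4.3), and Propositions 4.2–4.4 are unaffected.

Take $\delta=2^{-n^k-2}$. As in Steps 1 and 2 of Theorem 4.5, the supremum is at least 1 for positive $e$ and at most $\delta$ for negative $e$. $\square$

## 6. Conclusion

For strictly feasible moments, the upper end of the range of expected optimal values is given exactly by a completely positive program. For the lower end, completely positive programming improves the worst-case factor from $n$ to $O(\sqrt n)$. No oracle algorithm lowers this exponent unless the polynomial hierarchy collapses.

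Our hard instances use circuit constraints, together with auxiliary coefficients that restrict the distribution through their cross moments. They give no hardness result for problems with a tractable deterministic version, such as project networks. We leave open the best exponent for specific NP-hard problems such as maximum weight stable set, and for moments that come from independent categorical variables.
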